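# Near-optimal polynomial-time decoding for block-sparse compressed sensing with binary matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed $l_2/l_p$-minimization stably recovers signals having $k$ significant blocks out of $m$, each of length $d$, from $O(kd+pk\ln(em/k))$ Gaussian measurements. No efficient algorithm is known to achieve this count. For every fixed $\varepsilon>0$, we construct matrices with entries in $\{0,1\}$ and $O(kd+\bar p^{\,1-\varepsilon}k\ln(em/k))$ rows, where $\bar p=\max\{p,1/\log_2 2k\}$, for which a polynomial-time decoder satisfies an error bound of the same form for all signals. With real entries, $\bar p$ can be replaced by $p$. Both counts are optimal apart from constants and the $\varepsilon$ in the exponent. In particular, for $k=N^\theta$ with fixed $0<\theta<1$, every $k$-sparse vector in $\mathbb R^N$ can be recovered efficiently and stably from $O(k\ln^\varepsilon N)$ nonadaptive subset sums. The matrices are specially designed and use random choices. The decoder is not $l_2/l_p$-minimization.

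**Keywords:** Compressed sensing; Block-sparse signal recovery; Binary matrices; Polynomial-time decoding; Coin weighing

## 1. Introduction

Signals whose nonzero entries come in groups occur in imaging, communications and pooled testing. In many such systems a measurement is a plain sum of selected entries. One then observes $y=\Phi x+e$, where $\Phi$ is an $M\times N$ matrix of zeros and ones and $e$ is noise. Let $N=md$, divide $x$ into blocks $x[1],\dots,x[m]$ of length $d$, and put $\|x\|_{2,p}=(\sum_i\|x[i]\|_2^p)^{1/p}$. The vector $x_k$ keeps the $k$ blocks of largest Euclidean norm.

For Gaussian $\Phi$, convex $l_2/l_1$-minimization recovers all block $k$-sparse signals from $O(kd+k\ln(em/k))$ measurements [3]. Extending work of Chartrand and Staneva [2], Wang, Wang and Xu [1] studied the program

$$\min_x\|x\|_{2,p}^p\quad\text{subject to }\|\Phi x-y\|_2\le\eta,\qquad 0<p\le1. \tag{1}$$

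They showed that $O(kd+pk\ln(em/k))$ Gaussian measurements suffice for its minimizer to satisfy

$$\|x-x^*\|_2\le C_1\frac{\|x-x_k\|_{2,p}}{k^{1/p-1/2}}+C_2\eta . \tag{2}$$

Thus nonconvexity multiplies the logarithmic term by $p$. However, (1) is NP-hard in general for $p<1$ [4], and the reweighted algorithm used in [1] is not known to solve it at this number of measurements. It is natural to ask whether the saving is available to any efficient decoder, and whether it survives when the matrix must be binary.

Known efficient decoders that are stable for all signals use on the order of $k\ln(N/k)$ rows when $d=1$; see [7,8]. Prony's method needs only $2k$ rows, but it is exponentially ill-conditioned and its matrix is not binary. The scheme of [9] uses $O(k)$ rows and succeeds with high probability for each fixed signal.

With binary matrices even the noiseless problem is difficult. It is the nonadaptive coin-weighing problem with real weights. Bshouty and Mazzawi [10] proved that $O(k+k\ln(N/k)/\ln 2k)$ weighings determine every $k$-sparse vector, without giving an efficient decoder. Efficient algorithms near this count are known for adaptive weighings [11] and for random $0/1$ signals [12]. For $k=N^\theta$, we know of no earlier binary matrix with $o(k\ln N)$ rows from which all real $k$-sparse vectors can be recovered efficiently.

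In this paper we obtain a bound of the form (2) in polynomial time, for all signals, from a binary matrix with

$$M\le C_\varepsilon\big(kd+\bar p^{\,1-\varepsilon}k\ln(em/k)\big),\qquad \bar p=\max\{p,\,1/\log_2 2k\}. \tag{3}$$

Section 2 constructs sparse integer matrices with $O(k)$ rows that can be decoded at nearly the smallest possible precision. Section 3 simulates them by binary matrices and proves the main result, Theorem 3.1. Section 4 shows that the right side of (3), with $\varepsilon=0$ and a smaller constant, is necessary.

The construction adapts several known ideas:

- superposition coding [13] and nested moment expansions [14];
- tree-sparse models [15] and hashing adapted to a model [16];
- expander decoding [7] and recursive sketches [17];
- the Fourier approach to coin weighing [18,19].

Throughout, an algorithm is *efficient*, or runs in polynomial time, if it uses polynomially many arithmetic operations, comparisons, and solutions of linear or second-order cone programs of polynomial size. Constants are absolute unless a subscript indicates otherwise.

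## 2. Decodable integer matrices

In this section $\|\cdot\|$ is the $l_1$ norm, and $|A|$ is the largest $l_1$ norm of a row or column of $A$. A *model* $\mathcal M$ is a family of index sets. We write $x\in\mathcal M$ if one of these sets contains the support of $x$, and $\sigma(z,\mathcal M)=\min_{x\in\mathcal M}\|z-x\|$. The model of $k$-sparse vectors in $\mathbb R^N$ is $\Sigma_k^N$.

**Definition 2.1.** Let $Q\ge2$. An integer matrix $\Psi$ is *$Q$-decodable* on $\mathcal M$ if $|\Psi|\le Q$ and there is an efficient map $\mathcal R$ such that

$$\|\mathcal R(y,\tilde x)-x\|\le\tfrac12\|\tilde x-x\|+Q\|y-\Psi x\|$$

for all $x\in\mathcal M$ and all $y,\tilde x$.

Starting from zero, $t$ iterations of $\mathcal R$ give error at most $2^{-t}\|x\|+2Q\|y-\Psi x\|$.

**Theorem 2.1.** *Fix $\varepsilon>0$. For all $1\le k\le N$ there is a matrix with at most $C_\varepsilon k$ rows that is $Q$-decodable on $\Sigma_k^N$, where $\ln Q\le C_\varepsilon\ln^{1+\varepsilon}(eN/k)$.*

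The proof places many linear forms of $x$ on widely separated scales. After a prediction is subtracted, only a simple set of these forms matters at the current accuracy. The same rows can therefore be reused at every scale.

**Definition 2.2.** Let $L,\kappa\ge1$. An *$(L,\kappa)$-reduction* from $\mathcal M$ to $\mathcal M'$ provides, for every integer $\Theta\ge2$, an integer matrix $T$ with $|T|\le\kappa\Theta^L$ and efficient maps $\mathcal P,\mathcal D$ such that, for all $x\in\mathcal M$ and all $z$,

$$\sigma(Tx-\mathcal P(z),\mathcal M')\le\frac\kappa\Theta\|z-Tx\|,\qquad \|\mathcal D(z)-x\|\le\kappa\|z-Tx\|. \tag{4}$$

**Lemma 2.1.** *Given such a reduction, suppose that $\Psi'$ is $Q'$-decodable on $\mathcal M'$. For a suitable $\Theta$, the matrix $\Psi'T$ is $Q$-decodable on $\mathcal M$ with $\ln Q=O(L\ln(\kappa Q'))$.*

**Proof.** Take $\Theta=\lceil12\kappa Q'^2\rceil$ and write $e=y-\Psi'Tx$. Start from $z=T\tilde x$ and repeat

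$$\hat z=\mathcal P(z),\qquad z^+=\hat z+\mathcal R'(y-\Psi'\hat z,\ z-\hat z).$$

By (4), $Tx-\hat z=r+\xi$ with $r\in\mathcal M'$ and $\|\xi\|\le(\kappa/\Theta)\|z-Tx\|$. Applying Definition 2.1 to $r$ gives

$$\|z^+-Tx\|\le\tfrac12\|z-Tx\|+(\tfrac32+Q'^2)\|\xi\|+Q'\|e\|\le\tfrac34\|z-Tx\|+Q'\|e\|.$$

After $O(L\ln\Theta)$ steps, the error of $\mathcal D(z)$ is at most $\frac12\|\tilde x-x\|+4\kappa Q'\|e\|$. We may take $Q=4\kappa Q'\Theta^L$. □

### 2.1. Moments and hashing

For $x\in\mathbb R^w$, $w\ge2$, let $V_rx=(\sum_i x_i\,i^a)_{0\le a<r}$. Clearly $|V_r|\le w^{O(r)}$. The next lemma is a quantitative form of Prony's method.

**Lemma 2.2.** *(i) If $x$ is $r$-sparse, then $\|x\|\le w^{O(r)}\|V_rx\|$.*

*(ii) Let $v\subseteq\{1,\dots,w\}$ with $|v|\ge2c$, and let $s\in\mathbb R^{2c}$. One can efficiently find a $2c$-sparse $u$ supported in $v$ such that $V_{2c}u=s$ and*

$$\|u-x\|\le w^{O(c)}\|s-V_{2c}x\|$$

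*for every $c$-sparse $x$ supported in $v$.*

**Proof.** The Lagrange polynomials of $r$ points of $\{1,\dots,w\}$ have coefficient norm at most $(w+1)^{r-1}$. This proves (i).

For (ii), find a polynomial $q(t)=\sum_{a=0}^cq_at^a$ with $\sum|q_a|=1$ and $\sum_aq_as_{a+j}=0$ for $0\le j<c$. Put $\eta=\|s-V_{2c}x\|$. The first $c$ moments of the vector $(q(i)x_i)_i$ have total size at most $\eta$. By (i),

$$\sum_i|q(i)x_i|\le w^{O(c)}\eta.$$

Let $X$ consist of the $2c$ points of $v$ where $|q|$ is smallest. Interpolation at $c+1$ points of $X$ shows that $|q(i)|\ge w^{-O(c)}$ on $v\setminus X$. Hence $\|x_{v\setminus X}\|\le w^{O(c)}\eta$. Solve $V_{2c}u=s$ on $X$ and apply (i) to $u-x_X$. □

A *hash function* into $B$ buckets is obtained by cutting its domain into consecutive chunks of size $B$, the last possibly shorter. Each chunk is mapped to the buckets by an independent uniformly random injection. A set $X$ has $|X|-|h(X)|$ *repeats* under $h$. Suppose that $|X|\le s\le B/2$. Exposing the values of $D$ independent hash functions one at a time gives

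$$\Pr(\text{at least $t$ repeats in total})\le\binom{Ds}{t}(2s/B)^t. \tag{5}$$

We need a weighted block version of the expander argument of [7]. Let $C_0$ be a large integer constant. Give block $i$, of length $d_i$, a number $\omega_i\ge1$ of *slots*, and hash all slots by $h_1,\dots,h_D$.

If $D\omega_i\ge C_0d_i$, there are vectors $g_{j,s}\in\{\pm1\}^{d_i}$, indexed by $j\le D$ and the slots $s$ of block $i$, such that for all $u$

$$\operatorname{avg}|\langle g_{j,s},u\rangle|\ge\tfrac12\|u\|_2,\qquad \operatorname{avg}\langle g_{j,s},u\rangle^2\le4\|u\|_2^2. \tag{6}$$

This is the standard property of random signs that follows from Khintchine's inequality, concentration and a net. For $d_i=1$ we take $g_{j,s}=1$. Let $\delta_a$ denote the $a$th unit vector, and define

$$E_jx=\sum_i\sum_{s\text{ slot of }i}\langle g_{j,s},x[i]\rangle\,\delta_{h_j(s)},\qquad E=(E_j)_{j\le D},\qquad \|x\|_\omega=\sum_i\omega_i\|x[i]\|_2 .$$

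Note that $\|Ex\|\le2D\|x\|_\omega$. The *weight* $\omega(X)$ of a set of blocks is its number of slots.

**Lemma 2.3.** *Suppose that $n\ge1$, $\omega_i\le K$, $D\omega_i\ge C_0d_i$, and*

$$\sum_ie^{-n\omega_i}\le K,\qquad B\ge C_0K,\qquad D\ge C_0,\qquad D\ln(B/K)\ge C_0n.$$

*With probability at least $8/9$, the following holds for all $z$ and all $x$ whose nonzero blocks have weight at most $K$. Every minimizer $\hat x$ of $\|u\|_\omega+4\|Eu-z\|/D$ satisfies $\|\hat x-x\|_\omega\le16\|z-Ex\|/D$.*

**Proof.** Put $\gamma=1/5120$. For $s\le4K$ and $t=e^{-n}s/4K$, the number of block sets of weight $s$ is at most

$$t^{-s}\prod_i(1+t^{\omega_i})\le(4e^{n+1}K/s)^s.$$

By (5) and $\gamma D\ge1$, the probability that one of them has more than $\gamma Ds$ repeats is at most $[e^{n+1}2^D(8K/B)^{\gamma D}]^s\le10^{-s}$. Assume that this happens for no $s$.

Given $v$, order the blocks, and with them the slots, by decreasing $a_i=\|v[i]\|_2$. Let $H$ be the shortest initial segment of weight at least $K$, or all blocks if there is none. Call $(j,s)$ *late* if $h_j(s)$ is also the bucket of an earlier slot in $H$. Let $\beta_i$ be the fraction of late pairs in block $i$.

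Every initial segment $P$ satisfies $\sum_P\omega_i\beta_i\le5\gamma\omega(P)$. This is immediate if $P\subseteq H$. Otherwise, cut $P\setminus H$ into at most $\omega(P)/K$ groups of weight below $2K$, and apply the repeat bound to each group together with $H$. Cauchy–Schwarz and summation by parts now give

$$\sum_i\omega_i\sqrt{\beta_i}\,a_i\le\sqrt{5\gamma}\,\|v\|_\omega.$$

Each bucket met by $H$ contains exactly one pair that is not late. By (6), the late pairs of block $i$ contribute at most $2D\omega_i\sqrt{\beta_i}\,a_i$ in absolute value. Thus $\|Ev\|/D\ge\frac12\|v_H\|_\omega-4\sqrt{5\gamma}\|v\|_\omega$. For every $X$ of weight at most $K$, it follows that

$$\|v_X\|_\omega\le\|v_H\|_\omega\le\tfrac14\|v\|_\omega+2\|Ev\|/D.$$

For $v=\hat x-x$ this yields $\|\hat x\|_\omega\ge\|x\|_\omega+\frac12\|v\|_\omega-4\|Ev\|/D$. Comparing the objective at $\hat x$ and at $x$ finishes the proof. □

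### 2.2. From sparse vectors to trees

Let $R$ be a power of two, $0\le S\le R$, $b\ge2$ and $w=2Rb^S$. Take $k$ complete $b$-ary trees of depth $S$. Attach $2R$ positions to each leaf, and number the positions of each tree $1,\dots,w$. A node $v$ is identified with the set of positions below it. Its depth is $l(v)$ and its parent is $v^-$.

Each node carries coordinates $(v,a)$, $0\le a<2R$, so there are at most $2kw$ coordinates. They form a forest in which $(v,a)$ is the parent of $(v,a+1)$ and $(v^-,0)$ is the parent of $(v,0)$.

Let $\mathcal T$ consist of the ancestor-closed sets of at most $70k$ coordinates. Breadth-first search encodes such a set by a binary string of length $70k(b+2)$ with at most $70k$ ones. Hence

$$|\mathcal T|\le(e(b+2))^{70k}. \tag{7}$$

**Lemma 2.4.** *If $N\le kRb^S$, there is an $(L,\kappa)$-reduction from $\Sigma_k^N$ to $\mathcal T$ with $L=(S+1)\log_24R$ and $\kappa=w^{O(R)}$. Its running time is polynomial in $kw$.*

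**Proof.** Below, $\kappa$ denotes varying quantities of size $w^{O(R)}$. Place the entries of the signal on positions, at most $R$ per leaf. For any vector $h$ on the positions, put $s_v(h)=V_{2R}(h|_v)$ and

$$(Th)_{v,a}=\Theta^{\,L-l(v)\log_24R-\lceil\log_2(a+1)\rceil}\,s_v(h)_a .$$

Then $|T|\le\kappa\Theta^L$. Write $[s]_l$ for the $l_1$ norm with the weights of depth $l$, so that $[s]_{l+1}\le[s]_l/\Theta$. Write $\|z\|_{\downarrow v}$ for the norm of the part of $z$ at $v$ and its descendants.

The choice of weights gives the following fact.

(F) Let $r\le2R$ be a power of two, and let $h$ be supported in one tree with $\|h\|\le\kappa\|V_rh\|$. In $[V_{2R}h]_l$, the orders $a\ge r$ contribute at most $\kappa/\Theta$ times as much as the orders $a<r$. If $h$ is supported in a node of depth $l$, the same bound holds for the part of $Th$ at all its strict descendants.

*Step 1. Every $7k$-sparse $h$ satisfies*

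$$\sigma(Th,\mathcal T)\le(\kappa/\Theta)\|Th\|. \tag{8}$$

Let $j_v$ be the number of nonzero entries of $h$ in $v$. Call $v$ *heavy* if $j_v>R$, and *light* otherwise. Define

$$\mu_v=\begin{cases}j_v,&v\text{ is a root},\\ \min\{j_v,\ j_{v^-}-j_v\},&v^-\text{ is heavy},\\ 0,&v^-\text{ is light}.\end{cases}$$

Put $r_v=0$ if $\mu_v=0$. Otherwise let $r_v$ be the least power of two that is at least $\min\{\mu_v,2R\}$. Keep the coordinates $(v,a)$ with $a<r_v$, and also $(v,0)$ for each heavy $v$. This set is ancestor-closed.

There are at most $(S+1)7k/R\le14k$ heavy nodes. We bound $\sum_v\min\{\mu_v,R\}$ in three parts.

- Light nodes that are roots or have a heavy parent are disjoint. They contribute at most $7k$.
- If $v$ is the only heavy child of its parent, then $\mu_v$ is at most the total count of its light siblings. These nodes contribute at most $7k$.
- The remaining heavy nodes number at most twice the minimal heavy nodes, of which there are at most $7k/R$. They contribute at most $14k$.

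Since $r_v\le2\min\{\mu_v,R\}$, we have kept at most $70k$ coordinates.

Now consider the discarded coordinates at $v$. If $v^-$ is light, Lemma 2.2(i) and (F) bound them by $(\kappa/\Theta)[s_{v^-}(h)]_{l(v^-)}$. If $r_v=2R$, nothing is discarded. In the remaining cases $s_v(h)=V_{2R}h'+\zeta$, where $h'$ is $r_v$-sparse and

$$(h',\zeta)=(h|_v,\,0)\quad\text{or}\quad(h',\zeta)=(-h|_{v^-\setminus v},\,s_{v^-}(h)).$$

Apply (F) to $h'$ if it is nonzero, and note that $\zeta$ loses a factor $\Theta$ in passing from $v^-$ to $v$. The discarded part is then at most $\kappa/\Theta$ times the norm of $Th$ at $v$ and $v^-$. Summing over $v$ proves (8).

*Step 2. Local fits.* Let $x\in\Sigma_k^N$ and $\eta=\|z-Tx\|$. For each node $v$ and each $c\in\{1,2,4,\dots,R\}$, apply Lemma 2.2(ii) to the first $2c$ coordinates of $z$ at $v$, with their weights removed. Call the result $u_{v,c}$, and put $u_{v,0}=0$.

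Let $H$ be an ancestor-closed set of non-leaf nodes. Its boundary $\partial H$ consists of the nodes outside $H$ that are roots or have their parent in $H$. These nodes partition the positions. A *pattern* is such a set $H$, together with a choice of $c_v\in\{0,1,2,4,\dots,R\}$ for each $v\in\partial H$. Its size and cost are

$$\sum_{v\in\partial H}c_v+R\cdot\#\{\text{minimal nodes of }H\}\qquad\text{and}\qquad\sum_{v\in\partial H}\|z-Tu_{v,c_v}\|_{\downarrow v}.$$

Find a cheapest pattern of size at most $3k$ by dynamic programming. For each node and each size, store the best costs with the node in $H$ and with the node in $\partial H$. Combine children one at a time, recording whether any lies in $H$.

The optimal cost is at most $\kappa\eta$. To see this, take the heavy nodes of $x$ as $H$, and take the least admissible $c_v$ for which $x|_v$ is $c_v$-sparse. This pattern has size at most $3k$. By Lemma 2.2(ii), fact (F) applies to $u_{v,c_v}-x|_v$ with $r=2c_v$ whenever $c_v>0$. Each term of the cost is therefore at most $\kappa\|z-Tx\|_{\downarrow v}$.

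For the computed pattern, put $u=\sum_{\partial H}u_{v,c_v}$ and $g=x-u$. Then

$$\sum_{v\in\partial H}\|Tg\|_{\downarrow v}\le\kappa\eta. \tag{9}$$

*Step 3. Correction on $H$.* Designate one child of every node of $H$, choosing it in $H$ when possible. This partitions $H$ into downward paths, one for each minimal node. For a path $P$, let $v_P\in\partial H$ be the designated child of its last node, and choose a leaf contained in $v_P$.

There is a vector $f$, supported on the chosen leaves, such that $s_v(g-f)=0$ at the top node $v$ of every path. Indeed, $V_{2R}$ is invertible on each leaf, so we can treat the paths in order of decreasing depth of their top nodes.

Let $\eta_P$ be the part of the sum (9) coming from children of nodes of $P$. The moments of a node are the sum of the moments of its children. Each undesignated child is either the top of another path or a boundary node on which $f$ vanishes.

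Hence, for $v\in P\cup\{v_P\}$, the vector $s_v(g-f)$ equals minus the sum of $s_{v'}(g)$ over the undesignated boundary children $v'$ of $P$ with $l(v')\le l(v)$. It follows that

$$[s_v(g-f)]_{l(v)}\le\eta_P.$$

In particular $[s_{v_P}(f)]_{l(v_P)}\le2\eta_P$, and (F) gives $\|Tf\|_{\downarrow v_P}\le\kappa\eta_P$. Together with (9), this proves $\|T(x-u-f)\|\le\kappa\eta$.

The vector $u+f$ is supported on a known set of at most $6k$ positions. Let $\hat x$ minimize $\|z-T\hat x\|$ among vectors supported there; this is a linear program. Then $\|T(x-\hat x)\|\le\kappa\eta$.

With $\mathcal P(z)=T\hat x$, inequality (8) gives the first part of (4). Let $\mathcal D(z)$ be $\hat x$ restricted to the signal positions. Lemma 2.2(i), applied on each leaf, gives the second part. □

### 2.3. From trees to shorter sparse vectors

**Lemma 2.5.** *Let $\beta,n\ge1$. Let $\mathcal M$ consist of at most $e^{\beta K}$ sets of size at most $K$, in dimension at most $Ke^n$. Let $D=2^L\ge C_0\max\{1,n/\beta\}$ with $L$ an integer. There is an $(L,\kappa)$-reduction from $\mathcal M$ to $\Sigma_{18K}^{N'}$ with $\kappa=(De^n)^{O(1)}$ and $N'=Ke^{O(L\beta)}$.*

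**Proof.** Hash the indices by $h_1,\dots,h_D$ into $B=K\lceil e^{CL\beta}\rceil$ buckets. Put $t=\lceil K/L\rceil$. By (5), a given set of $\mathcal M$ has at least $t$ repeats with probability at most

$$(2eDLK/B)^t\le e^{-3\beta K}.$$

We may therefore fix the hash functions so that every set of $\mathcal M$ has fewer than $K/L$ repeats in total, and so that Lemma 2.3 holds with $d_i=\omega_i=1$.

Pad the index set to $w\ge2$ full chunks, where $w=O(e^n)$. Each bucket then contains one index from each chunk. Let $A_j$ apply $V_2$ within every bucket of $h_j$, and set

$$T=\big(\Theta^{L-\lceil\log_2j\rceil}A_j\big)_{j\le D},\qquad N'=2DB.$$

Lemma 2.3, applied to the zeroth moments, supplies $\mathcal D$.

To construct $\mathcal P$, remove the weights from $z$. Let $\eta_j$ be the distance of its $j$th part from $A_jx$. Apply Lemma 2.2(ii) with $c=1$ in every bucket of $h_j$, obtaining a vector $u^j$.

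If the support of $x$ has $\rho_j$ repeats under $h_j$, then $u^j-x$ has norm at most $\kappa\eta_j$ outside an exceptional set of at most $4\rho_j$ indices. This set consists of the true and the decoded indices in buckets with a collision.

For $r=1,2,4,\dots,D/2$, let $\bar u^r$ be a coordinatewise median of $u^1,\dots,u^r$. At most $8K/(Lr)$ indices are exceptional for at least half of these vectors. On the other indices, $\bar u^r-x$ has norm at most $\kappa\sum_{j\le r}\eta_j$.

Let $\mathcal P(z)$ vanish in part $1$ and agree with $T\bar u^r$ in the parts $r<j\le2r$. Each column of $A_j$ has two nonzero entries. Part $1$ and the exceptional indices thus account for at most $2K+L\cdot16K/L=18K$ entries of $Tx-\mathcal P(z)$.

The weights of the parts $j>r$ are smaller, by a factor of at least $\Theta$, than those of the parts $j\le r$. The remainder consequently has norm at most $(\kappa/\Theta)\|z-Tx\|$, after enlarging $\kappa$ by a factor $O(Dw)$. □

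**Proof of Theorem 2.1.** Put $n=\ln(eN/k)$. We first obtain $O(k)$ rows with the crude bound

$$\ln Q=O(e^{2n}). \tag{10}$$

Use Lemma 2.4 with $S=0$ and with $R$ the least power of two that is at least $N/k$. A set of $\mathcal T$ is now a union of initial segments of $k$ chains. Cut each chain into blocks of lengths $1,1,2,4,\dots,R$, and put $\omega_i=d_i$. Every set of $\mathcal T$ is covered by blocks of total weight at most $K=140k$. Longer blocks are never used and receive zero columns.

Since $\sum_ie^{-\omega_i}\le k$, Lemma 2.3 applies with its parameter $n$ equal to $1$, $D=C_0$ and $B=C_0K$. Also $\|\cdot\|\le\|\cdot\|_\omega$. So $E$ has $O(k)$ rows and is $O(R^2)$-decodable on $\mathcal T$. Lemma 2.1 gives (10), which also settles the case of bounded $n$.

Next let $S$ be a power of two with $2\le S\le n$. Apply Lemma 2.4 with $R=S$ and $b=\lceil e^{n/S}\rceil$, so that $\ln w=O(n)$. By (7), Lemma 2.5 applies to $\mathcal T$ with $\beta$ of order $n/S$ and $D=O(S)$. We arrive at $\Sigma_{k'}^{N'}$, where

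$$k'=1260k,\qquad n'=\ln(eN'/k')=O\Big(\frac{n\ln S}{S}\Big).$$

Two applications of Lemma 2.1 turn a $Q'$-decodable matrix for this model into a $Q$-decodable matrix for $\Sigma_k^N$. The number of rows is unchanged, and

$$\ln Q\le CS(\ln S)^2\,(Sn+\ln Q'). \tag{11}$$

Call $a>1$ *admissible* if one can always achieve $C_ak$ rows and $\ln Q\le C_an^a$. Taking $S\in(n/2,n]$ and using (10) for $Q'$ shows that some $a$ is admissible.

Given an admissible $a$, take $S$ of order $n^{(a-1)/(a+1)}$. By (11), every exponent greater than $(3a-1)/(a+1)$ is admissible. Since $(3a-1)/(a+1)<a$ for $a>1$, the infimum of the admissible exponents is $1$.

For fixed $\varepsilon$, the number of nested reductions is constant and every loop has $n^{O(1)}$ iterations. The decoder is therefore efficient. □

## 3. Binary matrices

Writing an integer matrix in binary would multiply the number of rows by the number of digits, and this would cancel the saving. For sparse matrices with enough rows, a constant factor suffices.

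**Lemma 3.1.** *Let $\Psi$ be an integer matrix with $M_0$ rows and $|\Psi|\le Q$, where $Q\ge2$. Then $[\Psi,-\Psi]=UA$, where $A$ is a $0/1$ matrix with at most $8M_0+CQ^6$ rows and $\|Ue\|_1\le Q\|e\|_1$ for all $e$.*

**Proof.** Let $\ell=\lceil\log_2Q\rceil$, and let $r=4\ell+C$ be even. Write $|\xi|$ for Hamming weight, and set

$$X=\{\xi\in\mathbb F_2^r:\ r/2-\sqrt r\le|\xi|\le r/2\}.$$

Chebyshev's inequality and symmetry give $|X|\ge2^{r-2}$. For $\xi\in X$, let $\chi_\xi(u)=(-1)^{\langle(1,\xi),u\rangle}$ on $\mathbb F_2^{r+1}$.

Choose a linear code $Z_\xi$ of dimension $\ell$ and minimum distance greater than $\sqrt r$, supported on the zero coordinates of $\xi$. The greedy construction works because $2^\ell(r+1)^{\sqrt r}\le2^{r/2}$.

Let $W_\xi$ be spanned by $(1,\xi)$ and $\{0\}\times Z_\xi$. Every nonzero $\zeta\in Z_\xi$ has $|\xi+\zeta|>r/2$. Hence $W_\xi$ contains no other vector $(1,\xi')$ with $\xi'\in X$.

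The space $W_\xi^\perp$ has $2^{\ell+1}$ cosets, each of size $2^{r-\ell}$. The character $\chi_\xi$ equals $1$ on half of them and $-1$ on the others. Every other $\chi_{\xi'}$, $\xi'\in X$, sums to zero on each coset.

For an integer $a$ with $|a|\le2^\ell$, let $f_{\xi,a}$ be the indicator of a union of $|a|$ cosets on which $\chi_\xi$ has the sign of $a$. For $\xi'\in X$ we then have

$$2^{\ell-r}\sum_u\chi_{\xi'}(u)f_{\xi,a}(u)=\begin{cases}a,&\xi'=\xi,\\0,&\xi'\ne\xi.\end{cases} \tag{12}$$

The support of a row of $\Psi$ meets the supports of at most $Q(Q-1)$ other rows. We can therefore partition the rows into at most $Q^2$ classes, with disjoint supports within each class. Cut the classes into groups of at most $2^{r-2}$ rows. There are at most $2^{2-r}M_0+Q^2$ groups.

Label the rows of each group by distinct elements of $X$, and replace the group by $2^{r+1}$ binary rows. A column of $[\Psi,-\Psi]$ whose only nonzero entry in the group is $a$, in row $\xi$, becomes $f_{\xi,a}$. A column that vanishes on the group stays zero. Equation (12) defines $U$, whose columns have $l_1$ norm at most $2^{\ell-2}\le Q$. □

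**Theorem 3.1.** *Fix $0<\varepsilon<1$. Let $0<p\le1$, $1\le k\le m$, $N=md$ and $\bar p=\max\{p,1/\log_22k\}$. There are a matrix $\Phi\in\{0,1\}^{M\times N}$ with*

$$M\le C_\varepsilon\big(kd+\bar p^{\,1-\varepsilon}k\ln(em/k)\big)$$

*and decoders $\Delta_\tau$, $\tau\ge1$, such that for all $x\in\mathbb R^N$ and $e\in\mathbb R^M$,*

$$\|x-\Delta_\tau(\Phi x+e)\|_2\le C_\varepsilon\frac{\|x-x_k\|_{2,p}}{k^{1/p-1/2}}+C_\varepsilon2^{1/\bar p}\|e\|_2+2^{-\tau}\|x\|_2. \tag{13}$$

*The running time is polynomial in $N$ and $\tau$, uniformly in $p$. If entries in $[-1,1]$ are allowed, the same holds with $\bar p$ replaced by $p$.*

**Proof.** In the real case, read $\bar p=p$ throughout. Put $K=3k$. If $K>m$, take the identity matrix. Otherwise let

$$n=\ln(em/K),\qquad\lambda=\min\big\{n,\ \max\{1,(c_\varepsilon/\bar p)^{1/(1+\varepsilon)}\}\big\}.$$

Apply Lemma 2.3 with $\omega_i=1$, $B=K\lceil C_0e^\lambda\rceil$ and $D=\lceil C_0(d+n/\lambda)\rceil$. Let $\Psi$ be given by Theorem 2.1 for $\Sigma_K^B$. For sufficiently small $c_\varepsilon$,

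$$Q\le C_\varepsilon2^{1/(6\bar p)}.$$

In the real case, take $\Phi_j=\Psi E_j/Q$ and $U=QI$.

In the binary case $Q^6\le C_\varepsilon k$, so the matrix $A$ of Lemma 3.1 has at most $C_\varepsilon k$ rows. Every column of $E_j$ is a signed unit vector. Hence $\Psi E_j$ consists of columns of $[\Psi,-\Psi]$, and we let $\Phi_j$ consist of the corresponding columns of $A$.

In both cases $U\Phi_j=\Psi E_j$. Stacking the $\Phi_j$ gives at most $C_\varepsilon kD$ rows, which is within the stated bound.

Let $y_j=\Phi_jx+e_j$. Iterating $\mathcal R$ on $Uy_j$ for $t$ steps gives $z_j$ with

$$\|z_j-E_jx_K\|_1\le2^{-t}\|E_jx_K\|_1+2Q^2\big(\|E_j(x-x_K)\|_1+\|e_j\|_1\big).$$

Apply the decoder of Lemma 2.3 to $(z_j)_j$. Since $\sum_j\|e_j\|_1\le C_\varepsilon\sqrt{kD}\,\|e\|_2$, its output $x'$ satisfies

$$\|x-x'\|_{2,1}\le C_\varepsilon Q^2\big(\|x-x_K\|_{2,1}+\sqrt k\,\|e\|_2\big)+32\cdot2^{-t}\|x\|_{2,1}. \tag{14}$$

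We next find $\hat x$ with

$$\|x-\hat x\|_2\le C\lambda k^{-1/2}\|x-x'\|_{2,1}+C\|e\|_2. \tag{15}$$

If $k\le\lambda^2$, take $\hat x=x'$. Otherwise put $s=\lfloor k/\lambda^2\rfloor$. The restricted isometry theorem for subgaussian matrices on unions of subspaces (see [15]) gives a sign matrix $G$ with $M_1=O(sd+s\ln(em/s))=O(kD)$ rows such that

$$\tfrac12\|v\|_2\le\|Gv\|_2/\sqrt{M_1}\le2\|v\|_2$$

for all block $s$-sparse $v$. Split an arbitrary $v$ into groups of $s$ blocks, in order of decreasing norm. The Euclidean norms of all groups after the first sum to at most $\|v\|_{2,1}/\sqrt s$. Therefore

$$\|v\|_2\le2\|Gv\|_2/\sqrt{M_1}+5\|v\|_{2,1}/\sqrt s.$$

Append to $\Phi$ one row of ones, and the rows of $G$ with $-1$ replaced by $0$. These measurements determine a vector $y_0$ with $\|y_0-Gx\|_2\le3\sqrt{M_1}\|e\|_2$. Let $\hat x$ minimize

$$F(u)=2\|Gu-y_0\|_2/\sqrt{M_1}+5\|u-x'\|_{2,1}/\sqrt s.$$

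Then $\|\hat x-x\|_2\le F(\hat x)+F(x)\le2F(x)$, which proves (15).

Finally, $\lambda Q^2\le C_\varepsilon2^{1/\bar p}\le C_\varepsilon2^{1/p}$. Stechkin's inequality, applied to $x-x_k$, gives

$$\|x-x_{3k}\|_{2,1}\le(2k)^{1-1/p}\|x-x_k\|_{2,p}.$$

Combining these bounds with (14) and (15), and taking $t=\tau+O(\ln2m)$, proves (13). □

The choice $d=1$ and $p=1/\log_22k$ gives the result for coin weighing.

**Corollary 3.1.** *For fixed $0<\varepsilon<1$ there is a $0/1$ matrix with at most*

$$C_\varepsilon\Big(k+\frac{k\ln(eN/k)}{\ln^{1-\varepsilon}2k}\Big)$$

*rows from which every $k$-sparse $x\in\mathbb R^N$ is recovered, in time polynomial in $N$ and $\tau$, with Euclidean error at most $C_\varepsilon k\|e\|_2+2^{-\tau}\|x\|_2$.*

**Remark 3.1.** The count is $O(k\ln^\varepsilon N)$ when $k\ge N^\theta$ for a fixed $\theta>0$. It is $O(k)$ when $\ln(eN/k)\le\ln^{1-\varepsilon}2k$. Without noise, integer weights are recovered exactly by rounding once $2^\tau>2\|x\|_2$.

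**Remark 3.2.** The decoder needs neither the noise level nor the size of the tail $x-x_k$.

## 4. Lower bounds

The following bounds apply to all decoders, efficient or not. They adapt the packing argument of [5,6] to (2) and combine it with the classical counting bound for weighings.

**Theorem 4.1.** *Let $C_1\ge1$. Suppose that $\|x-\Delta(\Phi x)\|_2\le C_1k^{1/2-1/p}\|x-x_k\|_{2,p}$ for all $x$. Then*

$$M\ge c\,\big(kd+pk\ln(em/k)\big),$$

*where $c>0$ depends only on $C_1$. If $\Phi$ is a $0/1$ matrix, $p$ can be replaced by $\bar p$ in this conclusion.*

**Proof.** Block $k$-sparse vectors are recovered exactly, so $M\ge kd$. We may assume $m>4k$, and we use only one coordinate in each block. By [5, Lemma 2.3], there are at least $(m/4k)^{k/2}$ sets of size $k$ whose pairwise intersections have size less than $k/2$. Let $x,x'$ be indicators of two different such sets, and put $\delta=1/(4C_1)$.

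Suppose that $\Phi x=\Phi(x'+\zeta)$ with $\|\zeta\|_p^p\le\delta k$. The hypothesis gives $\|x'+\zeta-x\|_2\le\sqrt k/4$. But $x'-x$ has more than $k$ entries equal to $\pm1$, and $\zeta$ has at most $k/2$ entries of size at least $1/2$. So this norm is at least $\sqrt{k/8}$, a contradiction.

The images under $\Phi$ of the sets $x+\{\|\zeta\|_p^p\le\delta k/2\}$ are therefore disjoint. They all lie in the image of $\{\|\zeta\|_p^p\le(1+\delta/2)k\}$. Comparing volumes gives

$$(m/4k)^{k/2}\le(1+8C_1)^{M/p}.$$

Together with $M\ge kd$, this proves the first claim.

For binary $\Phi$, the indicators of sets of size $k$ have distinct images in $\{0,\dots,k\}^M$. Hence $M\ln(k+1)\ge k\ln(m/k)$, which gives the second claim. □

## 5. Conclusion

Nearly all of the saving in measurements offered by mixed $l_2/l_p$-minimization can be obtained in polynomial time, stably and for all signals. Binary matrices achieve this for $p$ down to $1/\log_22k$, and Theorem 4.1 shows that they cannot do substantially better for smaller $p$.

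We have not removed the $\varepsilon$ from the exponent. The matrices depend on random hash functions and signs, and the theorem does not apply to Gaussian matrices. The constants are large, so the result concerns asymptotic measurement counts and we make no claim about practical performance.
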